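# Perturbation Method for Plateau's Problem in Banach Spaces

Claude

*Autonomous unpublished manuscript*

We show that in every real Banach space Plateau's problem with a given boundary has a solution for a generic equivalent norm, hence after an arbitrarily small renorming. This holds for integral currents of any dimension and for discs, provided the boundary has at least one filling. The surfaces may be confined to any closed convex set. For currents, they may be confined to an arbitrary closed set if and only if the space has the Radon–Nikodým property.

*Keywords:* Plateau's problem, perturbation method, renorming, integral current, Radon–Nikodým property

*2020 Mathematics Subject Classification:* Primary 49Q15; Secondary 46B03, 46B22, 49J45, 49Q05

## 1. Introduction

Our main result is an existence theorem for surfaces of least mass. Let $\mathbf I_k(M)$ denote the $k$-dimensional integral currents of Ambrosio and Kirchheim [1] supported in a closed subset $M$ of a Banach space. This class is the same for all equivalent norms $N$, while the mass $\mathbf M_N$ depends on $N$. A property holds for a *generic* norm if it holds on a dense $G_\delta$ set of equivalent norms.

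**Theorem 1.1.** *Let $(X,\|\cdot\|)$ be a real Banach space and let $M\subset X$ be closed. Assume that $M$ is convex or that $X$ has the Radon–Nikodým property. Let $k\ge1$ and let $S$ be the boundary of some current in $\mathbf I_k(M)$. Then for a generic equivalent norm $N$ the problem*

$$(P_N)\quad\begin{cases}\mathbf M_N(T)\to\min\\ T\in \mathbf I_k(M),\quad \partial T=S\end{cases}\tag{1}$$

*has a solution, and every minimising sequence has a subsequence converging weakly to a solution. In particular, for each $\varepsilon>0$ there is such a norm with $\|\cdot\|\le N\le(1+\varepsilon)\|\cdot\|$.*

*If $M$ is convex, $K\subset M$ is compact and $k\ge2$, then a generic norm has this property simultaneously for all integral $(k-1)$-cycles $S$ supported in $K$.*

For $M=X$ nothing is assumed about the space.

There is a similar result for the problem of Douglas and Radó. For a Jordan curve $\Gamma\subset M$, let $\Lambda(\Gamma,M)$ be the set of Sobolev discs in $M$ spanning $\Gamma$, in the sense of [16]. It is nonempty if, for example, $M$ is convex and $\Gamma$ is rectifiable.

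**Theorem 1.2.** *Let $X$ and $M$ be as in Theorem 1.1 and let $\Lambda(\Gamma,M)\neq\emptyset$. Then for a generic equivalent norm the parametrised Hausdorff area attains its minimum on $\Lambda(\Gamma,M)$.*

The Radon–Nikodým property (RNP) is exactly what is needed for arbitrary closed sets in Theorem 1.1.

**Theorem 1.3.** *Let $X$ fail the RNP and let $k\ge1$. Then there are a closed set $M\subset X$ and a boundary $S$ of a current in $\mathbf I_k(M)$ such that $(P_N)$ has no solution for any equivalent norm $N$.*

An integral $1$-current with boundary $\delta_b-\delta_a$ contains a curve from $a$ to $b$ whose length is at most its mass [5]. So we obtain a characterisation: *$X$ has the RNP if and only if, whenever two points are joined by a rectifiable curve in a closed set $M\subset X$, they are joined by a shortest curve in $M$ for some equivalent norm.*

Ambrosio and Kirchheim [1] solved (1) for compactly supported $S$ when $M=X$ is the dual of a separable space. Non-compact boundaries were treated by Ambrosio and Schmidt [2] and by Wenger [19], whose result covers all spaces $1$-complemented in a dual space. No renorming brings $c_0$ or $C[0,1]$ into this class. Guo and Wenger [11] found least area discs in spaces $1$-complemented in an ultra-completion, and in $c_0$ with its usual norm. They asked what happens in a general Banach space. Theorem 1.2 shows that, for a given rectifiable Jordan curve, existence can fail only for a meagre set of norms.

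The idea of obtaining existence by adding to the norm the distance to a finite-dimensional subspace is due to Ivanov and Zlateva [13], who built on the Baire category scheme of [7]. Their work and its non-convex sequels [3, 14] concern curves. In [3, 13] the curves are Bochner primitives by definition, which is why the RNP plays no role there.

For surfaces the perturbation controls only the directions of the tangent planes. We show that this control produces slices of small mass, along which a minimising sequence can be cut down to a precompact one. No isoperimetric inequality in $M$ is needed. Without the RNP the tangent planes need not exist. In a convex set they can be created by smoothing, and Theorem 1.3 shows that in general the obstruction cannot be removed.

## 2. Preliminaries

### 2.1. Notation

The set $\mathcal N$ of equivalent norms on $X$ is complete in the metric $\sup_{x\ne0}|\log (N(x)/N'(x))|$. For a given $N\in\mathcal N$, the letter $L$ denotes a constant $L\geq1$ such that $L^{-1}\|\cdot\|\le N\le L\|\cdot\|$. A subscript indicating the norm is omitted when the norm is $\|\cdot\|$.

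The letter $E$ always denotes a finite-dimensional subspace of $X$, and $d_E(x)=\inf_{y\in E}\|x-y\|$. This is a seminorm, and it decreases as $E$ grows.

### 2.2. Jacobians

For a seminorm $s$ on $\mathbb R^k$ put

$$J_*(s)=\max\{\det(\ell_1,\dots,\ell_k):\ \ell_i \text{ linear},\ \ell_i\le s\}.$$

For $k=2$ put also $J_H(s)=\pi/|\{s\le1\}|$, where $|\cdot|$ is Lebesgue measure. Let $J$ be either of the two. It is continuous, monotone and $k$-homogeneous, and it vanishes unless $s$ is a norm. Put $c=1/(16k)$.

**Lemma 2.1.** *Let $s$ be a norm and $q$ a seminorm on $\mathbb R^k$, with $\tau=\max q/s\le1$. Then*

$$c\,\tau J(s)\le J(s+q)-J(s)\le 2^k\tau J(s).$$

**Proof.** The upper bound follows from $s+q\le(1+\tau)s$.

Let $\ell_1,\dots,\ell_k$ realise $J_*(s)$ and let $e_1,\dots,e_k$ be the dual basis. From $v=\sum\ell_i(v)e_i$ we get $q(v)\le s(v)\sum q(e_i)$. So $q(e_i)\ge\tau/k$ for some $i$. Take a linear $\ell\le q$ with $\ell(e_i)=q(e_i)$. Replacing $\ell_i$ by $\ell_i+\ell$ multiplies the determinant by $1+q(e_i)$. This gives the lower bound for $J_*$.

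For $J_H$, let $B=\{s\le1\}$ and take $v\in B$ with $q(v)=\tau$. The cone $\{q\ge\tau s/2\}$ contains $\frac34v+\frac14B$, hence at least $1/16$ of the area of $B$. Within this cone the unit ball of $s+q$ lies in $(1+\tau/2)^{-1}B$. Since $(1+\tau/2)^{-2}\le1-\tau/2$, we get $|\{s+q\le1\}|\le(1-\tau/32)|B|$. □

### 2.3. Surfaces and their tilt

Call a map $f$ from a measurable subset of $\mathbb R^k$ into $X$ *admissible* if almost all of its domain is covered by countably many measurable sets on which $f$ is Lipschitz. Let $p$ be a continuous seminorm on $X$. By Kirchheim's theorem [15], for almost every $x$ there is a seminorm $\operatorname{md}_pf(x)$ on $\mathbb R^k$ such that

$$p(f(y)-f(x))=\operatorname{md}_pf(x)(y-x)+o(|y-x|)$$

in the sense of approximate limits. It is additive and monotone in $p$.

A *surface* $T$ is a countable family of admissible maps $f_i$ with measurable weights $\theta_i$, for which

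$$\mathbf A_N(T)=\sum_i\int|\theta_i|\,J(\operatorname{md}_Nf_i)\,dx$$

is finite. Write $d\mathbf A$ for the measure $|\theta_i|J(\operatorname{md}f_i)\,dx$ on the disjoint union of the domains. The function $\tau_E=\max(\operatorname{md}_{d_E}f_i/\operatorname{md}f_i)\in[0,1]$ is defined $d\mathbf A$-almost everywhere. The *tilt* of $T$ relative to $E$ is

$$\Theta_E(T)=\mathbf A_{\|\cdot\|+d_E}(T)-\mathbf A(T).$$

It decreases as $E$ grows. By Lemma 2.1,

$$c\int\tau_E\,d\mathbf A\le\Theta_E(T)\le2^k\int\tau_E\,d\mathbf A.\tag{2}$$

**Lemma 2.2.** *For each $N\in\mathcal N$ there is $\kappa>0$ such that for all $T$, all $E$ and all $\varepsilon\in(0,1/L]$*

$$\mathbf A_{N+\varepsilon d_E}(T)\ge\mathbf A_N(T)+\kappa\varepsilon\,\Theta_E(T).$$

**Proof.** Apply Lemma 2.1 to $s=\operatorname{md}_Nf_i$ and $q=\varepsilon\operatorname{md}_{d_E}f_i$. Here $\varepsilon\tau_E/L\le\max q/s\le1$ and $J(s)\ge L^{-k}J(\operatorname{md}f_i)$. By (2) we may take $\kappa=c\,2^{-k}L^{-k-1}$. □

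**Lemma 2.3.** *If each $f_i$ is approximately differentiable almost everywhere outside a measurable set $Z_i$, then*

$$\inf_E\mathbf A_{N+d_E}(T)\le\mathbf A_N(T)+(1+L)^k\sum_i\int_{Z_i}|\theta_i|\,J(\operatorname{md}_Nf_i)\,dx.$$

**Proof.** Outside null sets, the derivatives take values in a separable subspace. Let $E_n$ increase and have dense union in it. At points of differentiability,

$$\operatorname{md}_{N+d_{E_n}}f_i=(N+d_{E_n})\circ Df_i\to N\circ Df_i.$$

Now use $N+d_{E_n}\le(1+L)N$ and dominated convergence. □

### 2.4. Currents and discs

We follow [1]. The mass measure $\mu_T$ of a current is always required to be concentrated on a $\sigma$-compact set. Weak convergence means convergence on every tuple $(g,\pi_1,\dots,\pi_k)$ of Lipschitz functions with $g$ bounded. Mass is weakly lower semicontinuous. For a Lipschitz map $f$ and $\theta\in L^1(\mathbb R^k)$,

$$f_\#[\theta](g,\pi_1,\dots,\pi_k)=\int\theta\,(g\circ f)\det\nabla(\pi\circ f)\,dx.\tag{3}$$

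It follows that $\mathbf M_N(f_\#[\theta])\le\int|\theta|J_*(\operatorname{md}_Nf)\,dx$. We use three further facts.

**(C1)** Every $T\in\mathbf I_k(M)$ is a sum $\sum_i f_{i\#}[\theta_i]$, where the $\theta_i$ are integer valued and the $f_i$ are bi-Lipschitz maps of compact sets into $M$ with disjoint images. With $J=J_*$ we have $\mathbf M_N(T)=\mathbf A_N(T)$ for all $N$. See [1, Lemma 4.1, Theorems 4.5 and 9.5] and the area formula in [15].

**(C2)** If $\rho$ is Lipschitz, then for almost all $r$ the current $T\llcorner\{\rho\le r\}$ is integral. The slices $\langle T,\rho,r\rangle=\partial(T\llcorner\{\rho\le r\})-(\partial T)\llcorner\{\rho\le r\}$ satisfy

$$\int\mathbf M(\langle T,\rho,r\rangle)\,dr=\mathbf M(T\llcorner d\rho)\le\operatorname{Lip}(\rho)\,\mathbf M(T).$$

See [1, Theorems 5.6 and 5.7].

**(C3)** If $T_j\in\mathbf I_k(M)$ and $\mathbf M(T_j)+\mathbf M(\partial T_j)$ is bounded, then every current which is a weak limit of $(T_j)$ is in $\mathbf I_k(M)$. If, in addition, the measures $\mu_{T_j}+\mu_{\partial T_j}$ are uniformly tight, then a subsequence converges weakly. See [1, Theorems 5.2 and 8.5].

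Take $\pi_1=d_E$ in (3). The first row of the determinant is then dominated by $\tau_E\operatorname{md}f$. So (C1) and (2) give

$$\mathbf M(T\llcorner d(d_E))\le\int\tau_E\,d\mathbf A\le c^{-1}\Theta_E(T).\tag{4}$$

Let $D$ be the unit disc and $Z$ a complete metric space. The class $\Lambda(\Gamma,Z)$ consists of the maps in the Reshetnyak space $W^{1,2}(D,Z)$ whose trace is a weakly monotone parametrisation of $\Gamma$. Sobolev maps into $X$ are admissible [16], and their Hausdorff area is $\mathbf A_N$ with $\theta=1$ and $J=J_H$.

Area is invariant under diffeomorphisms of $\overline D$. The Reshetnyak energy $\mathcal E(u)$ is conformally invariant, and $\|\nabla(\rho\circ u)\|_2^2\le\mathcal E(u)$ for $1$-Lipschitz $\rho$. We use the following results.

**(D1)** For each $u\in W^{1,2}(D,Z)$ there is a diffeomorphism $\phi$ of $\overline D$ with $\mathcal E(u\circ\phi)\le\frac4\pi\operatorname{Area}(u)+1$. See [10].

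**(D2)** A sequence in $\Lambda(\Gamma,Z)$ of bounded energy can be precomposed with Möbius maps so that the traces become equicontinuous. See [16, Section 7].

**(D3)** Let $(u_j)$ be bounded in $W^{1,2}(D,Z)$, with traces converging uniformly to $\gamma$, and let $\omega$ be a free ultrafilter. After passing to a subsequence, $u(z)=[(u_j(z))]$ is a Sobolev map into the ultra-completion $Z_\omega$. Its trace is $\gamma$, and $\operatorname{Area}(u)\le\liminf\operatorname{Area}(u_j)$. See [11, Theorem 1.6].

### 2.5. Finite-dimensional approximation

**Lemma 2.4.** *Let $M$ be closed and convex. Let $f:U\to M$ be a Lipschitz map on an open cube, or a Sobolev map on $U=D$. For $N\in\mathcal N$ and $\delta>0$ there are $E$ and a map $g:U\to M$ of the same class, equal to $f$ outside a compact subset of $U$, such that*

$$\int_UJ(\operatorname{md}_{N+d_E}g)<\int_UJ(\operatorname{md}_Nf)+\delta.$$

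**Proof.** Put $s=\operatorname{md}_Nf$. Choose a compact $C\subset U$ with $(1+L)^k\int_{U\setminus C}J(s)<\delta$. Choose $\zeta\in C_c^\infty(U,[0,1])$ equal to $1$ near $C$. For standard mollifiers $\varphi_h$ and small $h$, set

$$f_h=f*\varphi_h,\qquad g_h=(1-\zeta)f+\zeta f_h.$$

Then $g_h$ takes values in $M$ and is smooth near $C$.

If $x^*\in X^*$ and $x^*\le N$, then $\partial_v(x^*\circ f)\le s(v)$ almost everywhere. Hence $N(Df_h\,v)\le s(v)*\varphi_h$. Therefore

$$\operatorname{md}_Ng_h\le s_h:=(1-\zeta)s+\zeta\,(s*\varphi_h)+N(f_h-f)\,|\langle\nabla\zeta,\cdot\rangle|.$$

Regard seminorms as elements of $C(S^{k-1})$. Then $s_h\to s$ in $L^k(U,C(S^{k-1}))$. Since $J$ is continuous and $k$-homogeneous, with $J(s)\le(\max_{S^{k-1}}s)^k$, we get $J(s_h)\to J(s)$ in $L^1(U)$. It remains to apply Lemma 2.3 to $g_h$ with $Z=U\setminus C$ and $h$ small. □

**Proposition 2.5.** *Let $X$ and $M$ be as in Theorem 1.1, and let $T\in\mathbf I_k(M)$, resp. $T\in\Lambda(\Gamma,M)$. For $N\in\mathcal N$ and $\delta>0$ there are $E$ and a current, resp. a disc, $T'$ in $M$ with the same boundary such that*

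$$\mathbf A_{N+d_E}(T')\le\mathbf A_N(T)+\delta.$$

**Proof.** Whitney's construction extends any Lipschitz map from a subset of $\mathbb R^k$ into $X$ to a Lipschitz map on $\mathbb R^k$, with values in the closed convex hull of the original range. If $X$ has the RNP, such maps are differentiable almost everywhere [4, Chapter 6]. Then $T'=T$ works by Lemma 2.3.

Let $M$ be convex. For discs the claim is Lemma 2.4. For currents, use (C1) and extend each $f_i$ to a Lipschitz map $\mathbb R^k\to M$. Put $\bar N=N+\|\cdot\|$. Choose $n$ and integer valued functions $\theta_1',\dots,\theta_n'$, each a finite combination of indicators of non-overlapping cubes, such that

$$\sum_{i\le n}\int|\theta_i-\theta_i'|\,J(\operatorname{md}_{\bar N}f_i)+\sum_{i>n}\int|\theta_i|\,J(\operatorname{md}_{\bar N}f_i)<\frac\delta3 .$$

Apply Lemma 2.4 in each of these cubes. We obtain Lipschitz maps $g_i$ into $M$ and a common $E$ with

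$$\sum_{i\le n}\int|\theta_i'|\,J(\operatorname{md}_{N+d_E}g_i)\le\mathbf A_N(T)+\frac{2\delta}3 .$$

As $g_i=f_i$ near the boundaries of the cubes, $g_{i\#}[\theta_i']-f_{i\#}[\theta_i']$ is an integral cycle in $M$. Adding these cycles to $T$ gives

$$T'=\sum_{i\le n}g_{i\#}[\theta_i']+\sum_{i\le n}f_{i\#}[\theta_i-\theta_i']+\sum_{i>n}f_{i\#}[\theta_i].$$

Since $N+d_E\le\bar N$, this current has the required mass. □

### 2.6. Compactness

The next notion plays the part that the measure of weak non-compactness plays in [13]. Call a sequence of surfaces $(T_j)$ *asymptotically finite-dimensional* if

$$\sup_j\mathbf A(T_j)<\infty\qquad\text{and}\qquad\inf_E\ \limsup_{j\to\infty}\Theta_E(T_j)=0.$$

Parts of such a sequence may still escape from every compact set. We show that they can be cut off.

**Proposition 2.6.** *Let $M$ be any closed set and $N\in\mathcal N$. Let $T_j\in\mathbf I_k(M)$ be asymptotically finite-dimensional, with $\partial T_j=S$ and $\mathbf M_N(T_j)\to a$. Then there is $T\in\mathbf I_k(M)$ with $\partial T=S$ and $\mathbf M_N(T)\le a$. Moreover, if $\mathbf M_N(T)=a$, then a subsequence of $(T_j)$ converges weakly to $T$.*

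**Proof.** Consider the norms $p_n=2^nd_{E_n}+\|\cdot\|/R_n$. By (4) and the tightness of $\mu_S$, we can choose $E_n$ and $R_n$ so large that, after passing to a subsequence,

$$\mu_S(\{p_n>2^{-n}\})\le2^{-n},\qquad \mathbf M(T_j\llcorner dp_n)\le4^{-n}\quad(1\le n\le j).$$

For $1\le m\le j$ put $\rho_{j,m}=\sum_{n=m}^jp_n$. By (C2),

$$\int_1^2\sum_{m=1}^j2^m\,\mathbf M(\langle T_j,\rho_{j,m},r\rangle)\,dr\le\sum_{m\ge1}2^m\sum_{n\ge m}4^{-n}<2.$$

So there is $r_j\in(1,2)$ such that, for all $m\le j$, the current $T_{j,m}=T_j\llcorner\{\rho_{j,m}\le r_j\}$ is integral and the corresponding slice has mass at most $2^{1-m}$. Also $\{\rho_{j,m}>1\}\subset\bigcup_{n\ge m}\{p_n>2^{-n}\}$. Therefore

$$\mathbf M(\partial T_{j,m}-S)\le2^{2-m}.\tag{5}$$

Fix $m$ and $\eta>0$. For $j\ge m$ choose a compact $C_j\subset\{\rho_{j,m}\le2\}$ carrying all but $\eta$ of $\mu_{T_{j,m}}+\mu_{\partial T_{j,m}}$. All the $C_j$ lie in the ball of radius $2R_m$. For $j\ge n\ge m$ they also lie within $2^{1-n}$ of $E_n$. Hence $\bigcup_jC_j$ is totally bounded, and the measures are uniformly tight in $j$.

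By (C3) and a diagonal argument we may assume that, for every $m$,

$$T_{j,m}\to U_m\in\mathbf I_k(M)\ \text{ weakly},\qquad \mathbf M_N(T_{j,m})\to a_m\le a .$$

The sets $\{\rho_{j,m}\le r_j\}$ increase with $m$. So $a_m$ increases, and lower semicontinuity gives

$$\mathbf M_N(U_{m'}-U_m)\le a_{m'}-a_m\qquad(m'\ge m).$$

Thus $U_m$ converges in mass to a current $T$ with $\mathbf M_N(T)\le\lim a_m\le a$. By (5), $\mathbf M(\partial U_m-S)\le2^{2-m}$. Hence $\partial T=S$, and $T\in\mathbf I_k(M)$ by (C3).

If $\mathbf M_N(T)=a$, then $\lim_j\mathbf M_N(T_j-T_{j,m})=a-a_m\to0$ as $m\to\infty$. It follows that $T_j\to T$ weakly. □

**Proposition 2.7.** *Let $M$ be any closed set and $N\in\mathcal N$. Let $u_j\in\Lambda(\Gamma,M)$ be asymptotically finite-dimensional, with $\mathbf A_N(u_j)\to a$. Then there is $u\in\Lambda(\Gamma,M)$ with $\mathbf A_N(u)\le a$.*

**Proof.** Choose $E_n$ and pass to a subsequence so that $d_{E_n}\le2^{-n}$ on $\Gamma$ and $\Theta_{E_n}(u_j)\le16^{-n}$ for $n\le j$. Consider the norms

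$$N_j=\|\cdot\|+\sum_{n=1}^j2^nd_{E_n}.$$

By Minkowski's inequality, $\tau_E^2\le\tau_E$ and (2),

$$\mathbf A_{N_j}(u_j)^{1/2}\le\Big(\int\Big(1+\sum_{n\le j}2^n\tau_{E_n}\Big)^2d\mathbf A\Big)^{1/2}\le\mathbf A(u_j)^{1/2}+c^{-1/2}.$$

Apply (D1) in $(M,N_j)$. After reparametrisation, the $N_j$-energies of $u_j$ are bounded. Hence so are the $N$-energies, and

$$\|\nabla(d_{E_n}\circ u_j)\|_2\le C2^{-n}\qquad(n\le j).$$

By (D2) we may also assume that the traces converge uniformly. Their limit is a weakly monotone parametrisation of $\Gamma$.

Poincaré's inequality and the bounds on $\Gamma$ show that the functions $z\mapsto\|u_j(z)\|$ are bounded in $W^{1,2}(D)$, and that $\|d_{E_n}\circ u_j\|_2\le C'2^{-n}$ for $n\le j$. By Rellich's theorem we may assume that $\|u_j(z)\|$ converges almost everywhere, and that $d_{E_n}\circ u_j\to\delta_n$ almost everywhere for each $n$. Since $\sum\|\delta_n\|_2<\infty$, we have $\delta_n\to0$ almost everywhere.

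Consequently, for almost every $z$ the sequence $(u_j(z))$ is relatively compact. It therefore converges along any free ultrafilter to a point of $M$. So the map given by (D3) for $Z=(M,N)$ takes its values in $M$ almost everywhere, and it is the required disc. □

## 3. Variational principle

We use the category scheme of [7, 13], with the norm itself as the parameter. Fix $k$ and $J$. For a nonempty set $\mathcal C$ of surfaces put $m_N(\mathcal C)=\inf_{T\in\mathcal C}\mathbf A_N(T)$.

**Definition 3.1.** A family $\mathfrak F$ of nonempty sets of surfaces is *approximable* if:

(i) $\sup_{\mathcal C\in\mathfrak F}m(\mathcal C)<\infty$;

(ii) for each $N\in\mathcal N$ and $\delta>0$ there is $E$ such that $m_{N+d_E}(\mathcal C)\le m_N(\mathcal C)+\delta$ for all $\mathcal C\in\mathfrak F$.

**Theorem 3.2.** *Let $\mathfrak F$ be approximable. Then for a generic $N\in\mathcal N$ and all $\mathcal C\in\mathfrak F$, every sequence minimising $\mathbf A_N$ on $\mathcal C$ is asymptotically finite-dimensional.*

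**Proof.** Let $G_n$ be the set of those $N$ for which there are $t>0$ and $E$ such that

$$T\in\mathcal C\in\mathfrak F,\quad \mathbf A_N(T)\le m_N(\mathcal C)+t\quad\Longrightarrow\quad\Theta_E(T)\le1/n.\tag{6}$$

Every $N\in\bigcap G_n$ has the required property. So it suffices to show that $G_n$ is open and dense.

Let $N$ satisfy (6), and let $\lambda>1$. For $N'$ close to $N$ we have $\lambda^{-1}\mathbf A_N\le\mathbf A_{N'}\le\lambda\mathbf A_N$. If $\mathbf A_{N'}(T)\le m_{N'}(\mathcal C)+t/2$, then

$$\mathbf A_N(T)\le\lambda^2m_N(\mathcal C)+\lambda t/2 .$$

By (i), for $\lambda$ close to $1$ this is at most $m_N(\mathcal C)+t$ for all $\mathcal C\in\mathfrak F$. So $N'$ satisfies (6) with $t/2$ and $E$. Hence $G_n$ is open.

Now let $N$ be arbitrary and $\varepsilon\in(0,1/L]$. Take $\kappa$ from Lemma 2.2, put $\delta=\kappa\varepsilon/(2n)$, and take $E$ from (ii). The norm $N'=N+\varepsilon d_E$ is within $\varepsilon L$ of $N$, and $m_{N'}\le m_N+\delta$ on $\mathfrak F$. If $T\in\mathcal C$ and $\mathbf A_{N'}(T)\le m_{N'}(\mathcal C)+\delta$, then

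$$\kappa\varepsilon\,\Theta_E(T)\le\mathbf A_{N'}(T)-\mathbf A_N(T)\le m_{N'}(\mathcal C)+\delta-m_N(\mathcal C)\le2\delta .$$

Thus $N'\in G_n$, and $G_n$ is dense. □

## 4. Existence of solutions

**Proof of Theorem 1.1.** Put $\mathcal C_S=\{T\in\mathbf I_k(M):\partial T=S\}$. Call a set $\mathcal S$ of boundaries of currents in $\mathbf I_k(M)$ *totally bounded* if it has the following property. For each $\eta>0$ there are $S_1,\dots,S_l\in\mathcal S$ such that every $S\in\mathcal S$ can be written as

$$S=S_i+\partial R,\qquad R\in\mathbf I_k(M),\quad\mathbf M(R)<\eta .$$

We claim that $\{\mathcal C_S:S\in\mathcal S\}$ is then approximable. Condition (i) is clear. Given $N$ and $\delta$, put $\eta=\delta/(3(1+L)^k)$. The currents $R$ above then have mass at most $\delta/3$ for $N$ and for every $N+d_E$. By Proposition 2.5 there is one $E$ with $m_{N+d_E}(\mathcal C_{S_i})\le m_N(\mathcal C_{S_i})+\delta/3$ for all $i\le l$. Hence

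$$m_{N+d_E}(\mathcal C_S)\le m_N(\mathcal C_{S_i})+2\delta/3\le m_N(\mathcal C_S)+\delta,$$

which is (ii).

By Theorem 3.2, for a generic $N$ Proposition 2.6 applies to every minimising sequence of every $\mathcal C_S$ with $S\in\mathcal S$. The current $T$ that it provides is a solution of (1). In particular $\mathbf M_N(T)=a$, so a subsequence converges weakly to $T$. Taking $\mathcal S=\{S\}$ proves the first assertion. A norm between $\|\cdot\|$ and $(1+\varepsilon)\|\cdot\|$ is found near $\sqrt{1+\varepsilon}\,\|\cdot\|$.

Finally, let $M$ be convex, $K\subset M$ compact and $k\ge2$. Let $\mathcal S_n$ be the set of integral $(k-1)$-cycles in $K$ of mass at most $n$. Each of them bounds a cone in $M$, and $\mathcal S_n$ is weakly sequentially compact by (C3). We now use Wenger's theorem [18], which applies to closed convex subsets of Banach spaces: if integral cycles $S_j$ of bounded mass converge weakly to $S$, then $S_j-S=\partial R_j$ for integral currents $R_j$ in that set with $\mathbf M(R_j)\to0$. So $\mathcal S_n$ is totally bounded. Intersecting the corresponding sets of norms over $n$ completes the proof. □

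**Proof of Theorem 1.2.** By Proposition 2.5 the family consisting of the single set $\Lambda(\Gamma,M)$ is approximable. Apply Theorem 3.2 and then Proposition 2.7. □

## 5. Non-existence of solutions

The construction below uses the classical passage from a bush to a non-differentiable Lipschitz curve. See [17] for a related use of such curves in characterising the RNP. Here the point is that, in every norm, the length of the curve is an average of the lengths of its rescaled pieces.

**Proof of Theorem 1.3.** Write $X=Y\oplus\mathbb R^2\oplus\mathbb Re\oplus\mathbb R^k$ with $Y$ closed. Then $Y$ fails the RNP. Let $P$ be the projection onto $\mathbb R^2$, and let $e^*$ be the coordinate along $e$.

*Step 1. A bush.* By a result of Huff and Morris [12] (see also [8, Chapter VII]), there are a nonempty bounded closed convex $C_0\subset Y$ and $\delta>0$ such that

$$C_0=\overline{\operatorname{co}}\,\{y\in C_0:d(y,F)>2\delta\}$$

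for every finite $F\subset Y$. Let $C$ be the open $\delta$-neighbourhood of $C_0$ in $Y$. The error of approximation can be absorbed in the open ball, so

$$C=\operatorname{co}\{y\in C:d(y,F)>\delta\}$$

for every finite $F$. After a translation, some $y^*\in Y^*$ satisfies $y^*\ge1$ on $C$.

Start with any $v_1\in C$. At step $j$ write

$$v_j=\sum_{i\in I_j}\lambda_iv_i,\qquad\sum_{i\in I_j}\lambda_i=1,\quad0<\lambda_i\le\tfrac12 .$$

Here $I_j$ is a finite block of the next unused indices, and the vectors $v_i\in C$, $i\in I_j$, are at distance greater than $\delta$ from all vectors chosen at earlier steps. Repetitions within a block are allowed. The sequence $(v_j)$ has no convergent subsequence.

*Step 2. Curves.* Put $\gamma_j^0(t)=tv_j$ on $[0,1]$. Let $\gamma_j^{n+1}$ be the concatenation of translates of the curves $\lambda_i\gamma_i^n(\cdot/\lambda_i)$, $i\in I_j$. These polygons have velocities in $C$. All later ones agree with $\gamma_j^n$ on a partition of mesh at most $2^{-n}$. So they converge uniformly to a Lipschitz curve $\gamma_j$ from $0$ to $v_j$. This curve is bi-Lipschitz because $y^*\ge1$ on $C$. It is the concatenation of translates of $\lambda_i\gamma_i(\cdot/\lambda_i)$, $i\in I_j$.

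Let $w_j=(1/j,1/j^2)\in\mathbb R^2$. Define a bi-Lipschitz arc from $0$ to $e$ by

$$\Gamma_j=[0,w_j]\cup(w_j+\gamma_j)\cup(w_j+v_j+[0,e])\cup(e+w_j+\gamma_j)\cup(e+[0,w_j]).$$

Let $M_0$ be the closure of $\bigcup\Gamma_j$. A point $x\in M_0\setminus\bigcup\Gamma_j$ has $Px=0$. It also has $e^*(x)\in\{0,1\}$, since $(v_j)$ has no convergent subsequence. It follows that

$$\Gamma_j^\circ:=\Gamma_j\setminus\{0,e\}=M_0\cap P^{-1}((0,w_j]).$$

This set is open in $M_0$, because $(0,w_j]$ is open in $\bigcup_i[0,w_i]$.

*Step 3. The competitors.* Let $\Sigma\subset\mathbb R^k$ be the oriented boundary of the unit cube if $k\ge2$, and $\Sigma=\{0\}$ if $k=1$. Put $M=M_0+\Sigma$. Let $T_j$ be the current of integration over $\Gamma_j+\Sigma$. All the $T_j$ have the same boundary $S=[e+\Sigma]-[\Sigma]$.

Let $T\in\mathbf I_k(M)$ and $\partial T=S$. The set $\Gamma_j^\circ+\Sigma$ is a connected oriented Lipschitz $k$-manifold. It is open in $M$ and disjoint from the support of $S$. By the constancy theorem (apply [1, Theorem 3.7] in bi-Lipschitz charts), the restriction of $T$ to it equals $m_jT_j$ with $m_j\in\mathbb Z$.

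Suppose all $m_j$ vanish. Then $T$ is concentrated on $\{e^*=0\}\cup\{e^*=1\}$, and its part in $\{e^*=0\}$ has boundary $-[\Sigma]$. Projecting onto $\mathbb R^k$, we find that $[\Sigma]$ bounds an integral $k$-current supported in $\Sigma$. This is impossible, since $\mathcal H^k(\Sigma)=0$. Hence there is $j$ with $\mathbf M_N(T)\ge\mathbf M_N(T_j)$ for every $N$.

*Step 4. No $T_j$ is minimal.* Fix $N\in\mathcal N$. Let $\alpha(w)$ be the $N$-mass of $[0,w]+\Sigma$, and let $a_j$ be that of $\gamma_j+\Sigma$. Then

$$\mathbf M_N(T_j)=2\alpha(w_j)+2a_j+\alpha(e),\qquad0<\alpha(w_j)\to0 .$$

On each face of $\Sigma$, the metric differential of $(t,y)\mapsto\lambda\gamma_i(t/\lambda)+y$ at $t$ equals that of $(t,y)\mapsto\gamma_i(t)+y$ at $t/\lambda$. So (C1) gives

$$a_j=\sum_{i\in I_j}\lambda_ia_i .$$

In particular $a_i\le a_j$ for some $i\in I_j$. Repeating this, we find arbitrarily large $i$ with $a_i\le a_j$. For such $i$ large enough, $\mathbf M_N(T_i)<\mathbf M_N(T_j)$. Together with Step 3, this shows that $(P_N)$ has no solution. □

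For non-convex $M$, the norm in Theorem 1.1 must in general depend on the boundary, even in a Hilbert space.

**Proposition 5.1.** *There is a closed subset $M$ of $\ell_2$ with the following property. For every equivalent norm, some two points of $M$ are joined in $M$ by a rectifiable curve but by no shortest one.*

**Proof.** Work in $\ell_2\oplus\ell_2\oplus\mathbb R^2$, with orthonormal bases $(e_j)$, $(e_j')$ and $\{w,e\}$. For a sequence $\sigma=(n_1<n_2<\dots)$ of positive integers put $z_\sigma=\sum_i2^{-i}e'_{n_i}$. For $n_i\le j<n_{i+1}$, let $\Pi_{\sigma,j}$ be the polygon with consecutive vertices

$$0,\quad e_j,\quad e_j+w/i,\quad e_j+w/i+e,\quad e_j+e,\quad e .$$

Let $M$ be the union of all the sets $z_\sigma+\Pi_{\sigma,j}$.

If $\sigma$ and $\sigma'$ first differ at place $i$, then $\|z_\sigma-z_{\sigma'}\|\ge2^{-i}$. So $\{z_\sigma\}$ is closed and totally disconnected, and for fixed $j$ the polygon $\Pi_{\sigma,j}$ is locally constant in $z_\sigma$. Points of $\Pi_{\sigma,j}$ with $j\to\infty$ can converge only to $0$ or $e$. Hence $M$ is closed. Moreover, every curve in $M$ from $z_\sigma$ to $z_\sigma+e$ covers one of the polygons $z_\sigma+\Pi_{\sigma,j}$.

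Given $N$, let $\lambda=\liminf N(e_j)$. Choose $\sigma$ so that $N(e_j)>\lambda-N(w)/i$ for all $j\ge n_i$. The lengths $2N(e_j)+2N(w)/i+N(e)$ of the polygons $\Pi_{\sigma,j}$ then all exceed their infimum $2\lambda+N(e)$. □

For $M=X$, we do not decide whether a single equivalent norm can serve all boundaries.

We also note that approximation by polyhedral chains in Banach spaces, a relative of Proposition 2.5, is studied in [6]. The finite-dimensional Euclidean theory on which (1) is modelled is that of [9].
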